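# Reaching the Best-Case Boundedly Rational User Equilibrium: What Temporary Link Tolls Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Travelers who switch routes only for a gain of at least an indifference band can settle in many boundedly rational user equilibria (BRUE). We ask whether an authority can choose among them. We consider finitely many user classes with positive additive bands, and continuous, strictly increasing link travel times. The authority knows these data and can set tolls and rebates on all links.

Suppose that the bands are pairwise different, or that the classes sharing a band satisfy a condition on how their routes begin and end. We prove that every route flow is then reached exactly by a finite sequence of anonymous link tolls, fixed in advance. The sequence works from every initial state and for every order in which travelers switch. In particular, the best-case BRUE can be installed, and it persists after the tolls are removed. Acyclic networks need no rebates.

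Two examples mark the limits. Without the condition, almost none of the best-case saving may be enforceable. Even for one origin-destination pair, tolls of the size of the band can be insufficient. Finally, for every network and all positive bands, a feedback rule with nonnegative tolls brings traffic arbitrarily close to the Wardrop equilibrium.

## 1 Introduction

An authority that evaluates a measure has to predict how travelers respond. Under Wardrop's first principle the response is a single link flow, and the *Network Design Problem* (NDP) ranks measures by the travel time of that flow. Under bounded rationality in the sense of Mahmassani and Chang (1987), a traveler keeps a route unless another one is better by a margin, the *indifference band*. The response is then a set of equilibria, and a measure has a best-case and a worst-case performance.

### Bounded Rationality

Most studies treat this set as an uncertainty that the authority has to accept. Lou et al. (2010) and Di et al. (2016) design tolls against the worst case. Eikenbroek (2016) and Eikenbroek et al. (2018) study how the extreme cases depend on the band. For multiplicative bands, Basu et al. (2017) show that the best case is NP-hard to compute, and Cheng and Jiang (2026) give tight bounds on how far both extremes lie from the Wardrop equilibrium.

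Eikenbroek (2016) finds that the Best-case BRUE of a test network captures much of the benefit of the system optimum. He leaves open how an authority could steer a network from a given BRUE to this state. The question matters because a BRUE needs no maintenance: a temporary intervention would give a permanent gain.

The closest earlier work is Guo (2013), to whom the idea of using a *sequence* of tolls is due. For a band common to all travelers, his iterated toll operations make the link flow converge to the user equilibrium. He applies this to target link flows, including that of the best untolled BRUE. For bands that differ between origin-destination (OD) pairs, he obtains convergence to a reduced set of equilibria.

Three difficulties remain.

- A link flow does not determine whether travelers are satisfied. It can have one route decomposition that is a BRUE and another that is not (Eikenbroek, 2016, Example 4.2.3). The authority must therefore control route flows, although it prices only links. Theorem 5.1 shows that this is a real obstruction in our model, even with a common band.
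- The best case may need tolerant travelers on the slow routes, but a link toll is the same for everybody.
- The authority does not know who switches first, how fast, or to which of the sufficiently better routes.

### Research Objective

> *Determine when temporary, anonymous link tolls can force a network into a prescribed BRUE, whatever the initial state and the order of switching.*

We assume continuous, strictly increasing link travel times and finitely many classes with positive additive bands. Each toll is held until traffic has settled. We obtain three results.

1. **Exact steering (Theorem 4.2).** Under Assumption 2 below, every route flow is reached exactly by a finite sequence of link tolls and rebates. The sequence is built from the model data and uses no observations. Assumption 2 holds in every network if the bands are pairwise different. For arbitrary bands it holds, for instance, with a single OD pair and in the Nguyen–Dupuis network. The performance that an authority can guarantee in the NDP is then the best-case performance (Corollary 4.3).
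2. **Limits (Theorems 5.1 and 5.2).** On a twelve-node network with a common band, which narrowly violates Assumption 2, the share of the best-case saving that can be guaranteed is arbitrarily small. On a four-link network, guaranteeing the best case requires tolls proportional to the travel times.
3. **A general fallback (Theorem 6.1).** Without Assumption 2 and without knowledge of bands or demands, nonnegative feedback tolls bring any BRUE arbitrarily close to the Wardrop link flow.

### Approach

We build link costs under which only one exchange of links is worth making, and we let congestion stop that exchange at the desired amount. Classes are treated in order of decreasing band, so that later interventions are too weak to disturb earlier work.

This ordering is borrowed from the Preisach model of hysteresis (Mayergoyz, 1991). Classes with the same band are told apart by placing half of the stimulus at the origin and half at the destination, as in the coincident-current memory of Forrester (1951). Controlling a population by one common signal against adversarial reactions has also been studied for finite automata (Bertrand et al., 2019). The proofs below use no results from these works.

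### Outline

Section 2 gives the model. Section 3 moves flow between two routes, and Section 4 combines such moves into the main theorem. Section 5 contains the two impossibility results and Section 6 the feedback rule. Section 7 concludes.

## 2 Formal Problem Description

### 2.1 Notation

Let $G=(V,E)$ be a directed network with $m=|E|$ links, and let $\mathcal K$ be a finite set of *classes*. Class $k$ has an OD pair, a demand $d_k>0$, a band $\epsilon_k>0$, and a nonempty set $\mathcal P_k$ of simple paths joining its OD pair, its *routes*. Several classes may share an OD pair. Classes that differ only in demand are merged. A class with one route never moves, and we absorb it into the travel times.

Let $\mathcal P$ be the disjoint union of the sets $\mathcal P_k$, and let $D=\sum_k d_k$. The set of feasible route flows is $\mathcal F_0$. A flow $f\in\mathcal F_0$ has link flow $x=\Gamma f$, where the column $\Gamma_p$ is the incidence vector of route $p$. Route $p$ is *occupied* if $f_p>0$. A class is *concentrated* if it occupies one route. We write $\mathbf 1_S$ for the indicator vector of $S$.

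**Assumption 1.** *Each travel time $l_e:\mathbb R_+\to\mathbb R_+$ depends only on $x_e$ and is continuous and strictly increasing.*

Assumption 1 holds throughout. A *toll* is a vector $\tau\in\mathbb R^E$, measured in time units. Negative entries are rebates. The generalized link costs are $l(x)+\tau$. The total travel time and the Beckmann function are
$$s(x)=\sum_e x_el_e(x_e),\qquad z_\tau(x)=\sum_e\int_0^{x_e}l_e(t)\,dt+\tau^Tx .$$
The Wardrop link flow $x^{ue}$ is the unique feasible minimizer of $z_0$.

A *move* $(p,q)$ is an ordered pair of different routes of one class $k$. It is *available* if $p$ is occupied. Its *gain* is $(l(x)+\tau)^T(\Gamma_p-\Gamma_q)$, and its *vector* is
$$a_{pq}=(\Gamma_p-\Gamma_q)/\epsilon_k .$$

**Definition 2.1 (BRUE).** *A flow is a $\tau$-BRUE if no available move has a gain larger than its band, that is, if $(l(x)+\tau)^Ta_{pq}\le 1$ whenever $f_p>0$. A $\tau$-BRUE is best-case if it minimizes $s$ among all $\tau$-BRUE. For $\tau=0$ we omit $\tau$.*

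The set of $\tau$-BRUE is compact and contains the minimizers of $z_\tau$. Hence a best case exists.

### 2.2 Response to a Toll

Travelers never switch for less than their band. We assume nothing else about who switches or where to.

**Definition 2.2 (Response).** *An adjustment under $\tau$ is a path $f:[0,1]\to\mathcal F_0$ of the form*
$$f(t)=f(0)+\sum_{(p,q)}R_{pq}(t)\,(\mathbf 1_q-\mathbf 1_p).$$
*Here each $R_{pq}$ is continuous and nondecreasing, with $R_{pq}(0)=0$. It is constant on every interval on which the gain of $(p,q)$ is smaller than its band. If $f(1)$ is a $\tau$-BRUE, we call it a response to $\tau$ from $f(0)$.*

The parameter $t$ only orders events. A process in infinite time is covered after reparametrization, because the total amount switched is finite by Lemma 2.3(i). An example is proportional switching at rate $f_p[\text{gain}-\epsilon_k]^+$ (cf. Ye and Yang, 2017).

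**Lemma 2.3 (Basic properties).** *Consider an adjustment under $\tau$ from $f$ to $f'$, with link flows $x$ and $x'$. Put $W=\sum_k\epsilon_k\sum_{p,q\in\mathcal P_k}R_{pq}(1)$.*

*(i) $z_\tau(x')+W\le z_\tau(x)$.*

*(ii) If $f$ is a $\tau'$-BRUE for some $\tau'$, then $(l(x)+\tau')^T(x'-x)\ge -W$.*

*(iii) If $f$ is a $\tau$-BRUE, then $f'=f$.*

*Proof.* (i) By the chain rule, $z_\tau(x)-z_\tau(x')$ is the sum over all moves of the integral of the gain against $dR_{pq}$. This measure is carried by the times at which the gain is at least the band.

(ii) This inequality also appears in Massicot and Langbort (2024, Proposition 4). Let $r_p\ge0$ be the excess cost of $p$ over the cheapest route of its class under $l(x)+\tau'$. Then $r_p\le\epsilon_k$ if $f_p>0$. Hence the left-hand side equals
$$\sum_p r_p(f'_p-f_p)\ge-\sum_k\epsilon_k\sum_{p\in\mathcal P_k}(f_p-f'_p)^+\ge-W .$$

(iii) Parts (i) and (ii) give $z_\tau(x')\le z_\tau(x)+\nabla z_\tau(x)^T(x'-x)$. Strict convexity forces $x'=x$, and then (i) gives $W=0$. □

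**Lemma 2.4 (Responses within a set).** *Fix $\tau$ and a closed set $\mathcal Z\subseteq\mathcal F_0$. Suppose that at each $f\in\mathcal Z$ that is not a $\tau$-BRUE, some available move $(p,q)$ has a gain larger than its band and satisfies $f+b(\mathbf 1_q-\mathbf 1_p)\in\mathcal Z$ for all small $b>0$. Then from each $f\in\mathcal Z$ some response lies in $\mathcal Z$. In particular, responses always exist.*

*Proof.* By Lemma 2.3(i), the total amount switched is bounded uniformly over all adjustments. Using this amount as a clock, we may assume that all $R_{pq}$ have a common Lipschitz constant. A uniform limit of adjustments is an adjustment, since a strict inequality on a compact interval persists under small perturbations.

By the Arzelà–Ascoli theorem, the end points of the adjustments from $f$ that stay in $\mathcal Z$ form a compact set. Take one that minimizes $z_\tau$. If it were not a $\tau$-BRUE, the hypothesis would let us extend the adjustment within $\mathcal Z$ and lower $z_\tau$. For the last claim take $\mathcal Z=\mathcal F_0$. □

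### 2.3 Steering

**Definition 2.5 (Steering).** *A toll sequence $\tau^1,\dots,\tau^n$ takes $f$ to $g$ if $f^n=g$ for every sequence $f=f^0,f^1,\dots,f^n$ in which $f^i$ is a response to $\tau^i$ from $f^{i-1}$. It steers the network to $g$ if it takes every $f\in\mathcal F_0$ to $g$.*

A *level* is the set of all classes with a given band. Two routes of a class are *twins* if they have different first links and different last links. A class is *regular* if each of its routes has a twin.

**Assumption 2.** *Every level with more than one class satisfies the following conditions.*

*(a) Its classes have different OD pairs. None of its routes has an origin or a destination of the level as an interior node.*

*(b) Each of its classes has two routes with different first links. At each origin, at most one of its classes is not regular.*

Condition (a) is the usual convention that traffic does not pass through zone centroids. Assumption 2 does not involve demands or travel times.

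**Example 2.6.** Assumption 2 is vacuous if the bands are pairwise different. This includes one OD pair with a common route set and any finite mixture of bands.

It also holds for all bands in the network of Nguyen and Dupuis (1984) with all 25 routes, the test network of Eikenbroek (2016). There, no link enters the origins 1 and 4 or leaves the destinations 2 and 3. Every OD pair has two possible first links. The pairs $(1,2)$ and $(4,3)$ are regular, since all four combinations of a first and a last link occur.

### 2.4 Synthesis

By Lemma 2.3(iii), a BRUE that has been reached is kept. It remains to reach it against all possible responses.

## 3 Moving Flow Between Two Routes

Let $\Delta$ be the smallest positive difference between elements of $\{0\}\cup\{\epsilon_k:k\in\mathcal K\}$, and put
$$\kappa=\epsilon_{\max}/\Delta,\qquad \gamma=\kappa^{-2}.$$
In this section we choose the time unit so that $\epsilon_{\min}=1$. Then $\epsilon_{\max}\le\kappa$. Consequently,
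$$\gamma\le 1/\epsilon_k\le 1,\qquad |1/\epsilon_k-1/\epsilon_j|\ge\gamma\ \text{ if }\epsilon_k\ne\epsilon_j. \tag{3.1}$$
So move vectors have entries in $[-1,1]$, and two different move vectors have Euclidean distance at least $\gamma$. Bounds that involve $L$ assume that every $l_e$ is $L$-Lipschitz on $[0,D]$.

### 3.1 Transfers

Suppose that a cost vector $y$ puts one move vector exactly at its threshold and leaves all other available ones below it. We show that tolls can then carry out the corresponding moves.

**Lemma 3.1 (Transfer).** *Let $f\in\mathcal F_0$, $y\in\mathbb R^E$ and $0<\mu\le1$. Let $\mathcal T\neq\emptyset$ be the set of available moves with a given vector $a$. Suppose that $y^Ta=1$, and that $y^Ta'\le1-\mu$ for the vector $a'$ of every available move outside $\mathcal T$.*

*(i) Some toll sequence takes $f$ to the flow obtained by shifting all flow of $p$ to $q$, for every $(p,q)\in\mathcal T$.*

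*(ii) If $\mathcal T=\{(p,q)\}$ and $0\le b\le f_p$, some toll sequence takes $f$ to $f+b(\mathbf 1_q-\mathbf 1_p)$.*

*Throughout, the generalized link costs stay within $\mu/2$ of $y$ in the $1$-norm. In the Lipschitz case, $\lceil 2mLD/\mu\rceil$ tolls suffice.*

*Proof.* The nonzero entries of $a$ determine the band. Hence all moves in $\mathcal T$ have the same band $\epsilon$ and the same link difference $v=\epsilon a\ne0$. They start at different routes.

Let $O$ consist of the occupied routes and the end routes of the moves in $\mathcal T$. For $(p,q)\in\mathcal T$ and any move $(q,q')$ we have $y^Ta_{qq'}=y^Ta_{pq'}-1\le0$, where $a_{pp}=0$. So no end route of $\mathcal T$ is a start route of $\mathcal T$. Moreover,
$$y^Ta_{p'q'}\le 1-\mu\quad\text{for all }(p',q')\notin\mathcal T\text{ with }p'\in O. \tag{3.2}$$

In case (i), let $b$ be the total flow on the start routes of $\mathcal T$. Let $S(\beta)$ be the set of feasible flows obtained from $f$ by moves of $\mathcal T$ of total amount $\beta$. All these flows have link flow $x-\beta v$. In both cases $S(b)$ consists of the desired flow only.

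Choose $0=\beta_0<\dots<\beta_n=b$ such that
$$\|l(x-\beta v)-l(x-\beta_iv)\|_1\le\mu/2\quad\text{for }\beta\in[\beta_{i-1},\beta_i].$$
In the Lipschitz case, steps of at most $\mu/(2mL)$ will do. Put
$$\tau^i=y-l(x-\beta_iv).$$
We show that every response to $\tau^i$ from a flow in $S(\beta_{i-1})$ lies in $S(\beta_i)$.

Under $\tau^i$, at link flow $x-\beta v$, the gain of a move in $\mathcal T$ is
$$\epsilon+v^T\big(l(x-\beta v)-l(x-\beta_iv)\big). \tag{3.3}$$
This is strictly decreasing in $\beta$ and equals $\epsilon$ at $\beta_i$. Let $U$ be the union of the sets $S(\beta)$ with $\beta\in[\beta_{i-1},\beta_i]$, which is closed. On $U$, every move in (3.2) has a gain of at most $1-\mu/2$ times its band.

Suppose an adjustment starts in $U$ and leaves it. Let $t_0$ be the largest time up to which it stays in $U$. By continuity, the moves in (3.2) remain forbidden for a while after $t_0$. During this period no flow leaves $O$. The routes outside $O$ therefore stay empty, and no flow enters $O$ from them. So only moves of $\mathcal T$ change the flow, and their total amount $\beta$ does not decrease. By (3.3) it cannot pass $\beta_i$. Thus the adjustment stays in $U$ beyond $t_0$, a contradiction.

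Every response therefore lies in some $S(\beta)$ with $\beta\le\beta_i$. If $\beta<\beta_i$, a move of $\mathcal T$ is still available, and by (3.3) its gain exceeds $\epsilon$. Hence $\beta=\beta_i$. □

### 3.2 Selection

A stimulus that moves class $k$ may also move classes with a smaller band. We do not prevent this. We move those classes first and completely, so that their routes remain known.

For a nonempty set $H$ of links, call a route *marked* if it contains all of $H$.

**Lemma 3.2 (Selection).** *Let $q\in\mathcal P_k$ be disjoint from $H$. Suppose that in the flow $f$*

- *class $k$ occupies a marked route;*
- *no other class with band $\epsilon_k$ occupies a marked route;*
- *every class with a smaller band is concentrated.*

*Then there is an occupied marked route $p\in\mathcal P_k$ with the following property. For every $b\in[0,f_p]$, some toll sequence takes $f$ to a flow that agrees with $f+b(\mathbf 1_q-\mathbf 1_p)$ on all classes with band at least $\epsilon_k$, and in which all other classes are concentrated.*

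*The route $p$ depends only on $H$, $q$ and the set of marked routes that class $k$ occupies. The generalized link costs stay positive. In the Lipschitz case the sequence has length $O\big(|\mathcal K|(1+m^4\kappa^8LD)\big)$.*

*Proof.* Put $N=\lceil 6m/\gamma\rceil$ and
$$u=N^2\mathbf 1_H+N\mathbf 1_{E\setminus q}+\mathbf 1_E,\qquad h(p')=N^2|p'\cap H|+N|p'\setminus q| .$$
Give a move with vector $a$ the *score* $\sigma(a)=u^Ta+\|a\|^2/4$.

*Step 1: a move of highest score can be transferred.* Let $a$ have the highest score among the available moves, and suppose $\sigma(a)>0$. For the vector $a'\ne a$ of any available move,
$$(u+a/2)^T(a-a')=\sigma(a)-\sigma(a')+\|a-a'\|^2/4\ge\gamma^2/4 .$$
The number $\lambda=(u+a/2)^Ta$ satisfies $0<\lambda\le2mN^2$. Hence Lemma 3.1 applies with
$$y=\frac{u+a/2}{\lambda},\qquad \mu=\frac{\gamma^2}{8mN^2}.$$
Since $y_e\ge1/(2\lambda)>\mu/2$, the generalized link costs stay positive. Also $1/\mu=O(m^3\kappa^8)$.

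*Step 2: comparing scores.* For a move $(p',q')$ of class $j$,
$$\big|\epsilon_j\,\sigma(a_{p'q'})-\big(h(p')-h(q')\big)\big|\le2m. \tag{3.4}$$
The values of $h$ are multiples of $N>4m$. So, among the available moves of one class, a move of highest score maximizes $h(p')-h(q')$.

Write $\rho=|H|$. Marked routes have $\rho N^2\le h\le\rho N^2+mN$. Unmarked routes have $h\le(\rho-1)N^2+mN<\rho N^2$. In class $k$, only $q$ has $h=0$, because routes are simple. Therefore every highest-scoring available move of class $k$ leads from a marked route to $q$. Let $(p,q)$ be such a move, with ties broken by a fixed order of the routes. Then $p$ depends only on the data in the statement. By (3.1) and (3.4), its score $\sigma_0$ satisfies
$$\sigma_0\ge\rho N^2/\epsilon_k-2m>2m .$$

Now take an available move of another class with band at least $\epsilon_k$. Either it starts at an unmarked route, or its band exceeds $\epsilon_k$. In both cases, (3.1) and (3.4) bound its score by
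$$\rho N^2/\epsilon_k-\gamma N^2+mN+2m<\sigma_0 ,$$
where we used $\gamma N^2\ge6mN$. Thus only classes with a smaller band can have available moves that score more than $\sigma_0$.

*Step 3: moving the classes with a smaller band.* Call such a class *settled* if its route minimizes $h$ over its route set. By (3.4), the available moves of a settled class score at most $2m<\sigma_0$.

As long as some available move scores more than $\sigma_0$, take a vector of highest score and apply Step 1 with Lemma 3.1(i). Every class that moves has a smaller band and is not settled. It moves entirely, along one of its highest-scoring moves, so afterwards it is concentrated and settled. This happens at most $|\mathcal K|$ times.

*Step 4: moving class $k$.* Now $(p,q)$ has the highest score. An available move with the same vector has the same band and the same score. By Step 2 it belongs to class $k$ and ends at $q$, so it is $(p,q)$. Apply Step 1 with Lemma 3.1(ii). □

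### 3.3 Synthesis

We can move an exact amount of one class to a chosen route. We choose the marked links, but Lemma 3.2 decides which marked route supplies the flow. The next section shows that this is enough.

## 4 Steering to the Best-Case BRUE

### 4.1 Redistribution over Cells

Let a set $Q$ of routes of one class be partitioned into $c\ge2$ nonempty *cells*, and let a connected graph on the cells be given. Suppose that the following *operation* is possible. Given adjacent cells $X$ and $Y$, with $X$ carrying flow, and a route $q\in Y$, a rule selects an occupied route $p\in X$. The selection depends only on $q$ and on the set of occupied routes in $X$. We may then shift any amount up to $f_p$ from $p$ to $q$.

**Lemma 4.1 (Redistribution).** *Let $f$ and $g$ be flows on $Q$ with the same total, each occupying at most $n$ routes. Then at most $2cn+1$ operations turn $f$ into $g$.*

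*Proof.* We may assume that the total is positive. First, $f$ can be concentrated on any route $r\in Q$. Root a spanning tree at the cell of $r$. Working from the leaves to the root, empty each other cell onto one route of its parent. Then empty the root onto one route of an adjacent cell, and shift everything to $r$. The number of occupied routes never increases, so this takes at most $cn+1$ operations.

It remains to reach $g$ from some concentrated flow. We argue backwards. Let $q\in Y$ be occupied in $g$, and let $X$ be adjacent to $Y$. If $X$ carries flow in $g$, let $p$ be the route that the rule selects. Otherwise let $p$ be any route of $X$. Obtain $g^-$ from $g$ by shifting all flow of $q$ to $p$.

In $g^-$, the occupied routes of $X$ are either the same as in $g$, or $p$ alone. In both cases the rule selects $p$. Hence one operation turns $g^-$ into $g$.

So, backwards in time, any route can be emptied into any adjacent cell without increasing the number of occupied routes. In this way, empty the cells from the leaves of a spanning tree to its root. Then empty the root into an adjacent cell. That cell was empty, so all flow lands on one route. This takes at most $cn$ backward steps. □

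### 4.2 Exact Steering

**Theorem 4.2 (Every route flow can be enforced).** *Let Assumptions 1 and 2 hold. For every $f^*\in\mathcal F_0$, some finite toll sequence steers the network to $f^*$. Moreover:*

*(i) the generalized link costs are positive at all times;*

*(ii) if $G$ is acyclic, all tolls can be chosen nonnegative;*

*(iii) if the travel times are $L$-Lipschitz on $[0,D]$, the length of the sequence is bounded by a polynomial in $m$, $|\mathcal K|$, $\kappa$, $LD/\epsilon_{\min}$ and the number of routes that $f^*$ occupies.*

*Proof.* The first toll erases the initial state. Number the links and charge $2^iM$ on link $i$, where $M>\epsilon_{\max}+\sum_el_e(D)$. The tolls of two routes of a class differ by at least $M$. Hence there is exactly one BRUE under this toll, in which every class is concentrated on its least tolled route.

We now treat the levels in order of decreasing band, using only Lemma 3.2. While one level is treated, the levels with a larger band do not change, and those with a smaller band remain concentrated. It therefore suffices to bring one level from a concentrated state to its part of $f^*$.

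*A level with one class.* Follow the common initial segment of its routes to the node where they first branch. Form cells according to the link by which a route leaves this node, and declare all cells adjacent. Let $X$ be the cell of link $e$ and take $H=\{e\}$. Since routes are simple, the marked routes of the class are exactly those in $X$, and all others avoid $e$. So Lemma 3.2 provides the operation, and Lemma 4.1 gives the target.

*A level with several classes.* For a regular class, form cells according to the pair (first link, last link). Two cells are adjacent if their routes are twins. Call the union of the cells in a connected component a *block*. By regularity, each block contains at least two cells. We use two facts.

**(A)** *The flow of a regular class can be redistributed at will within a block, without changing any other route flow of the level.*

For a cell $X$ with first link $e$ and last link $e'$, take $H=\{e,e'\}$. By Assumption 2(a), a route of the level that contains $H$ has the OD pair of this class, so it belongs to this class and lies in $X$. Routes in adjacent cells are disjoint from $H$. Lemmas 3.2 and 4.1 now give (A).

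**(B)** *For a link $e$ leaving an origin of the level, all regular classes of the level can be moved off $e$ without changing their block totals or the other classes of the level.*

By Assumption 2(a), classes of the level with another origin never use $e$. Each block of a class with this origin contains a pair of twins, hence a route that avoids $e$. By (A), we can concentrate the block on that route.

The target is reached in three stages.

*Stage 1: block totals.* Suppose an amount $b$ of a regular class must go from block $Q$ to block $Q'$. Choose $p\in Q$, let $e$ be its first link, and choose $q\in Q'$ avoiding $e$. Apply (B) to $e$.

At most one class of the level now uses $e$, namely the non-regular class at this origin. It is concentrated, and by Assumption 2(b) it has a route avoiding $e$. If it uses $e$, move it entirely to that route by Lemma 3.2 with $H=\{e\}$.

Next use (A) to concentrate the flow of $Q$ on $p$. Now $p$ is the only occupied route of the level through $e$. Lemma 3.2 with $H=\{e\}$ shifts the amount $b$ from $p$ to $q$. No other block total has changed. At most $m^2$ such shifts per class give all blocks their totals in $f^*$.

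*Stage 2: non-regular classes.* For each such class, form cells according to the first link, and declare all cells adjacent. There are at least two cells by Assumption 2(b). To perform an operation out of the cell of $e$, first apply (B) to $e$. No other class of the level then uses $e$, so Lemma 3.2 applies with $H=\{e\}$. By Lemma 4.1 the class reaches its target. The block totals and the other non-regular classes do not change.

*Stage 3: regular classes.* By (A), give each block its distribution in $f^*$.

This completes the construction. Claim (i) holds for the first toll, and it holds afterwards by Lemma 3.2.

For (ii), let $\pi$ be a topological numbering of the nodes. Add $M'(\pi(j)-\pi(i))$ to the toll on each link $(i,j)$, with $M'$ large. All tolls become nonnegative, and no gain changes.

For (iii), each class has at most $m^2$ cells and blocks. Whenever Lemma 4.1 is called, each of its two flows is either a part of $f^*$ or occupies at most two routes. So Lemma 3.2 is used a number of times that is polynomial in $m$, $|\mathcal K|$ and the number of routes that $f^*$ occupies. Its length bound finishes the proof, with $L/\epsilon_{\min}$ in place of $L$ in the original time unit. □

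**Remark.** If no route passes through an origin, a common surcharge on all links leaving origins changes no gain. The total toll of every trip can then be made nonnegative, also when the network has cycles.

### 4.3 Consequences for the Network Design Problem

**Corollary 4.3 (The best case can be guaranteed).** *Let Assumptions 1 and 2 hold, and let $\bar\tau$ be a permanent toll, possibly zero.*

*(i) For every $\bar\tau$-BRUE $f^*$, some toll sequence that ends with $\bar\tau$ steers the network to $f^*$, where it then remains.*

*(ii) The least final total travel time that a sequence ending with $\bar\tau$ can guarantee is that of the Best-case $\bar\tau$-BRUE. For $L$-Lipschitz travel times, it is attained by a sequence of length polynomial in $m$, $|\mathcal K|$, $\kappa$ and $LD/\epsilon_{\min}$.*

*Proof.* For (i), append $\bar\tau$ to the sequence of Theorem 4.2 and use Lemma 2.3(iii).

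For (ii), every final state is a $\bar\tau$-BRUE, so no smaller value is possible. Take a best-case flow, and consider the polytope of feasible flows that have the same link flow and occupy no other routes. Each of its points is a Best-case $\bar\tau$-BRUE. A vertex occupies at most $m+|\mathcal K|$ routes. Apply (i) and Theorem 4.2(iii) to a vertex. □

The bound in (ii) does not involve the number of routes. For an authority that can steer, and for designs that satisfy the two assumptions, the optimistic NDP thus describes a guaranteed outcome. Conversely, every BRUE, including the worst, is the unavoidable result of some history of link costs. None can be discarded on the grounds that the switching process could never produce it.

The construction tolerates small errors. Define a *$\delta$-response* by relaxing Definition 2.2 in two ways. A move is allowed whenever its gain is at least $\epsilon_k-\delta$. The end point need only satisfy $f_p\cdot(\text{gain}-\epsilon_k)\le\delta$ for every move $(p,q)$. This covers small errors in tolls and travel times, a small spread of bands within a class, small discrete daily steps, and finite waiting times.

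**Proposition 4.4 (Robustness).** *Suppose a toll sequence steers the network to $f^*$. For every $\eta>0$ there is a $\delta>0$ such that every sequence of $\delta$-responses to it ends within distance $\eta$ of $f^*$.*

*Proof.* Otherwise there are counterexamples for a sequence $\delta\to0$. For $\delta\le\epsilon_{\min}/2$, Lemma 2.3(i) holds with $W/2$ in place of $W$. As in Lemma 2.4, we can therefore pass to a subsequence along which each of the finitely many adjustments converges uniformly. The limits are exact adjustments that end in exact responses. The last one ends at distance at least $\eta$ from $f^*$, a contradiction. □

### 4.4 Synthesis

Under Assumptions 1 and 2, the $m$ link prices control all route flows of all classes, although the number of routes may be exponential in $m$.

## 5 Limits of Steering

In this section, the *saving* of a flow is $s(x^{ue})-s(x)$. A *policy* chooses finitely many tolls and ends with the zero toll. It may base each choice on all route flows observed so far.

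### 5.1 A Common Band

**Theorem 5.1 (Assumption 2 cannot be dropped).** *There is an acyclic network with 12 nodes, 18 links and six classes with a common band that satisfies Assumption 2, except that each origin has two non-regular classes. For every $M>0$ it carries affine travel times with the following properties.*

*(i) The Best-case BRUE saves at least $0.27$.*

*(ii) Starting from the Wardrop equilibrium, every policy admits responses whose final saving is at most $27/M$.*

*Proof.* Indices are taken modulo 6. Place nodes $0,\dots,5$ on a ring. Link $C_k$ joins $k-1$ and $k$ and is directed from the even to the odd node. A terminal $T_k$ is joined to node $k-1$ by link $A_k$ and to node $k+1$ by link $B_k$. For odd $k$, both links leave $T_k$, which is an origin. For even $k$, both enter $T_k$, which is a destination.

Class $k$ travels between $T_{k-1}$ and $T_k$, with demand 1 and band $\epsilon=11/10$. It has exactly three paths:
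$$p_k^0=\{A_{k-1},C_{k-1},A_k\},\quad p_k^1=\{B_{k-1},C_k,A_k\},\quad p_k^2=\{B_{k-1},C_{k+1},B_k\}.$$
Only $p_k^1$ has no twin. With $v_k=\mathbf 1_{\{B_k,C_{k+1}\}}-\mathbf 1_{\{A_k,C_k\}}$ we have
$$\Gamma_{p_k^2}-\Gamma_{p_k^1}=v_k=\Gamma_{p_{k+1}^1}-\Gamma_{p_{k+1}^0}. \tag{5.1}$$

The travel times are $x$ on $A_k$, $3+x$ on $B_k$, and $Mx$ on $C_k$. Write $f_k^j$ for the flow on $p_k^j$. Link $B_k$ carries $b_k=f_k^2+f_{k+1}^1+f_{k+1}^2$. Then $A_k$ carries $2-b_k$, and $C_k$ carries $1+b_{k-1}-b_k$. Put
$$\delta_k=l(x)^Tv_k=1+2b_k+M(2b_k-b_{k-1}-b_{k+1}).$$
At $b=0$ all $\delta_k$ equal 1, so the Wardrop equilibrium has every class on $p_k^0$. The saving of a flow is
$$\sum_k(b_k-2b_k^2)-M\sum_k(b_k-b_{k-1})^2. \tag{5.2}$$

(i) Put $1/20$ on each $p_k^1$ and the rest on $p_k^0$. Then all $\delta_k$ equal $\epsilon$, so this flow is a BRUE. It saves $0.27$.

(ii) Let $\mathcal Z$ be the closed set of flows with $f_k^1=0$ for some $k$. We verify the hypothesis of Lemma 2.4 for every $\tau$. Take an available move whose gain exceeds $\epsilon$. Small amounts of it leave $\mathcal Z$ only if it ends at $p_k^1$ and $k$ is the only class with $f_k^1=0$.

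In that case we replace it. If it is $(p_k^0,p_k^1)$, use $(p_{k-1}^1,p_{k-1}^2)$. If it is $(p_k^2,p_k^1)$, use $(p_{k+1}^1,p_{k+1}^0)$. The replacement is available, has the same gain by (5.1), and keeps $f_k^1=0$. So against every policy the responses can stay in $\mathcal Z$.

Next we show that an untolled BRUE in $\mathcal Z$ has $b_k=0$ for some $k$. Suppose all $b_k$ are positive, and let $J=\{k:f_{k+1}^2>0\}$. Since some $f_{k+1}^1$ vanishes, $J$ is not empty. The BRUE condition gives:

- for $k\in J$, both $\delta_{k+1}\le\epsilon$ and $\delta_k+\delta_{k+1}\le\epsilon$;
- for $k\notin J$, $\delta_k\le\epsilon$, because $p_k^2$ or $p_{k+1}^1$ is occupied.

Let $J'=\{k:\delta_k>\epsilon\}\subseteq J$. If this set is empty, let $J'$ instead consist of one element of $J$. The pairs $\{k,k+1\}$ with $k\in J'$ are disjoint. Each pair contributes at most $\epsilon$ to $\sum_k\delta_k$, and so does each remaining index. Hence $\sum_k\delta_k\le5\epsilon<6$. This contradicts $\sum_k\delta_k=6+2\sum_kb_k$.

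Thus $\min_kb_k=0$. Let $\bar b=\max_kb_k$. The two extremes are at most three steps apart on the ring, so $\sum_k(b_k-b_{k-1})^2\ge\bar b^2/3$. By (5.2) the saving is at most $6\bar b-M\bar b^2/3\le27/M$. □

If the six bands are raised by arbitrarily small, pairwise different amounts, Corollary 4.3 guarantees a saving of $0.27$. Here differences between travelers help the authority.

### 5.2 Small Tolls

The tolls in Section 3 offset the travel times, so they are not small. One might hope that tolls of the order of the band are enough. They are not.

**Theorem 5.2 (Large tolls can be necessary).** *For every $M\ge50$ there is an instance with four links, affine travel times, one class with band 1, and Wardrop trip time $4M/3$, with the following properties.*

*(i) The Best-case BRUE saves at least $1/3-1/M$.*

*(ii) From a certain Wardrop route flow, every policy whose tolls satisfy $|\tau_e|\le M/100$ admits responses whose final saving is at most $1/6$.*

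*Proof.* A unit demand passes two stages in series. Stage $i$ has parallel links $e_i^0$ and $e_i^1$, with travel times $Mx$ and $Mx+M/3$. The routes are $00,01,10,11$. Let $e_i^1$ carry $1/3+\xi_i$. Then $e_i^1$ is slower than $e_i^0$ by $\delta_i=2M\xi_i$. The Wardrop flow has $\xi=0$, and the saving is
$$\sum_{i=1,2}\Big(\frac{\delta_i}{6}-\frac{\delta_i^2}{2M}\Big).$$

(i) The flow with $\delta_1=\delta_2=1$ and $f_{11}=0$ is a BRUE.

(ii) Start with $f_{00}=2/3$ and $f_{11}=1/3$. For a toll $\tau$, put $\omega_i=(\tau_{e_i^1}-\tau_{e_i^0})/(2M)$, so that $|\omega_i|\le0.01$. Up to a constant, $z_\tau=M\|\xi+\omega\|^2$.

If the two links of stage $i$ differ in generalized cost, the dearer one carries flow, because $|\omega_i|<1/3$. Hence a $\tau$-BRUE has $2M|\xi_i+\omega_i|\le1$, and so $|\xi_i|\le0.02$. It follows that $\|\xi+\omega\|\le0.05$ whenever a new toll is introduced. For the current toll, let
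$$\mathcal Z=\{f:\ f_{01}+f_{10}\le1/4,\ \|\xi+\omega\|\le0.05\}.$$

We verify the hypothesis of Lemma 2.4. Small amounts of a move with positive gain lower $z_\tau$ and so preserve the second inequality. If $f\in\mathcal Z$ is not a $\tau$-BRUE, some available move to a cheapest route $q$ gains more than 1. If $q$ is $00$ or $11$, this move preserves the first inequality too. Otherwise, by symmetry, let $q=01$. Then $10$ is a dearest route.

- If $f_{10}>0$, use the move $(10,01)$. It leaves $f_{01}+f_{10}$ unchanged.
- If $f_{10}=0$, then $f_{01}=\xi_2-\xi_1\le0.12$, so the first inequality is slack.

So all responses can be chosen with $f_{01}+f_{10}\le1/4$. At the end,
$$2f_{11}=2/3+\xi_1+\xi_2-f_{01}-f_{10}>0 .$$
The BRUE condition for the move $(11,00)$ gives $\delta_1+\delta_2\le1$. The saving is therefore at most $1/6$. □

### 5.3 Synthesis

In both examples, the responses can keep the route decomposition away from the one that the best case needs.

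## 6 Steering to the Wardrop Equilibrium

We now drop Assumption 2, as well as all knowledge of bands and demands. The authority observes link travel times, and each new toll is a fixed fraction of the last generalized link cost.

**Theorem 6.1 (Feedback rule).** *Let Assumption 1 hold and let $0<\theta<1$. Let $f^0$ be any BRUE and put $\tau^0=0$. Set*
$$\tau^{i+1}=\theta\,\big(l(x^i)+\tau^i\big)\ge0,$$
*and let $f^{i+1}$ be any response to $\tau^{i+1}$ from $f^i$. Then $z_0(x^i)$ is nonincreasing, and*
$$z_0(x^n)-z_0(x^{ue})\le(1-\theta+\theta^n)\sum_k\epsilon_kd_k .$$
*The bound remains valid after the tolls are removed.*

*Proof.* Put $y^i=l(x^i)+\tau^i$ and $B=\sum_k\epsilon_kd_k$, and define
$$g_i=z_0(x^i)-z_0(x^{ue}),\qquad h_i=(y^i)^T(x^i-x^{ue}).$$
Since $f^i$ is a $\tau^i$-BRUE, $h_i\le B$. By convexity, $0\le g_0\le h_0$.

Let $W$ belong to the adjustment from $f^i$ to $f^{i+1}$. Lemma 2.3(ii) gives $(y^i)^T(x^{i+1}-x^i)\ge-W$. Since $\tau^{i+1}=\theta y^i$, Lemma 2.3(i) then yields
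$$(1-\theta)W\le g_i-g_{i+1}. \tag{6.1}$$
This proves monotonicity. Next, $y^{i+1}=l(x^{i+1})+\theta y^i$, so convexity of $z_0$ gives
$$h_{i+1}\ge g_{i+1}+\theta h_i-\theta W .$$
Multiply by $1-\theta$ and insert (6.1):
$$g_{i+1}-(1-\theta)h_{i+1}\le\theta\big(g_i-(1-\theta)h_i\big).$$
By induction, $g_n\le(1-\theta)h_n+\theta^ng_0\le(1-\theta+\theta^n)B$. After the tolls are removed, $z_0$ can only decrease, by Lemma 2.3(i). □

For $n\ge2$ and $\theta=1-(\ln n)/n$, the bound is at most $B(1+\ln n)/n$. Since $x^{ue}$ is the unique minimizer of $z_0$ on a compact set, the final link flow tends to $x^{ue}$ as $n\to\infty$.

A permanent toll $\bar\tau\ge0$ can be included in $l$. The rule then approaches the Wardrop flow under $\bar\tau$, which for a first-best toll is the system optimum. It does so whether or not the bands differ between travelers.

## 7 Conclusions

For finitely many classes with positive additive bands, and under Assumption 1, we draw three conclusions.

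- *(Equilibrium selection).* Under Assumption 2, and in particular for pairwise different bands, temporary link tolls and rebates select any BRUE exactly. The Best-case BRUE can then be guaranteed.
- *(Limits).* With a common band this can fail almost completely. Where it holds, it can require tolls far larger than the band.
- *(General networks).* An authority that can toll all links can always guarantee the Wardrop travel time, up to any prescribed error.

### 7.1 Discussion

Theorem 4.2 shows what is possible, and its toll sequence is not a practical scheme. It uses all links, it passes through all-or-nothing assignments, and it needs the model data, up to the tolerance of Proposition 4.4. Its length is polynomial in the values of $\kappa$ and $LD/\epsilon_{\min}$, not in their encoding lengths. The target is an input, so the theorem does not make the Best-case BRUE easier to compute.

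The switching rule is essential. We require that the new route be better than the old one by the band. Models in which a dissatisfied traveler may take any acceptable route, however small the gain, are not covered. Finally, Assumption 2 is sufficient and cannot simply be omitted, but we do not claim that it is necessary in every network.

### 7.2 Future Research

It remains to characterize the enforceable BRUE when Assumption 2 fails, and when rebates are forbidden in networks with cycles. Continuous distributions of bands are a second question. A third is to minimize the travel time lost during steering, which would show how long a Best-case BRUE must last to repay its installation.
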